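\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ad}{\operatorname{ad}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Driftless Systems with Any Number of Controls and States that are Flat by Pure Prolongation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system is flat by pure prolongation if it becomes static feedback linearizable when integrators are added to its original inputs. L\'evine and Franch gave sufficient conditions for this property for driftless systems with $m$ inputs and $2m$ or $2m-1$ states.

We give necessary and sufficient conditions for smooth bracket generating driftless systems with $m\ge 2$ inputs and $n>m$ states. They are local and apply on an open dense set. For three inputs they take an explicit form, which yields all the minimal prolongations and shows that the conditions of L\'evine and Franch for five and six states are not necessary. For $3\le m\le n-2$ we determine the worst case exactly: $2n-3$ integrators on each of $m-1$ inputs. Finally, when $m$ is part of the data, deciding the property for polynomial driftless systems is NP-hard, even if $n=2m$ or $n=2m-1$.
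\end{abstract}

\section{Introduction}

The systems that a diffeomorphism and a regular static feedback bring to Brunovsk\'y form were characterized in \cite{JR,HSM}. A driftless system with fewer inputs than states is never one of them, although it may be differentially flat \cite{FLMR}. Martin and Rouchon settled the flatness of driftless systems with two inputs \cite{MR94}, and with $m$ inputs and $m+2$ states \cite{MR95}.

The simplest dynamic feedbacks are the pure prolongations, which add chains of integrators to the given inputs \cite{CLM}. Sluis and Tilbury \cite{ST} bounded the number of integrators that must be considered and showed that their bound is sharp for two inputs. Further bounds are due to Franch and Fossas \cite{Fr,FF}, and a constructive condition to Battilotti and Califano \cite{BC}. L\'evine \cite{Le} gave necessary and sufficient conditions on the prolonged manifold, in terms of the unknown prolongation order, together with an algorithm that searches for this order. Prolongation after a transformation of the inputs is a different problem, studied recently in \cite{NRL,HGS}.

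Explicit conditions are known for two-input driftless systems \cite{FFA}. For $m\ge3$, L\'evine and Franch \cite[Theorem 5]{LF} gave sufficient conditions for the order $(0,\dots,0,1)$ to linearize a system with $2m-1$ states, and for $(0,\dots,0,2)$ to linearize a system with $2m$ states. For three inputs they also treated the order $(0,1,2)$, and stated that the resulting conditions are necessary \cite[Theorems 3 and 4]{LF}.

This paper removes the restrictions on the number of states and on the shape of the prolongation. The first two results below concern bracket generating systems near the points of an open dense set.
\begin{itemize}
\item For three inputs and any $n\ge4$, Theorem \ref{three} gives explicit necessary and sufficient conditions and the minimal orders. Apart from a permutation of the inputs, they involve a single integer $d\in\{0,\dots,n\}$. The cases found in \cite{LF} belong to $d=0$ and $d=1$.
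\item For all $2\le m<n$, Theorem \ref{general} gives a finite criterion in which the largest prolongation order is computed from the others. Corollary \ref{oneinput} turns \cite[Theorem 5]{LF} into an equivalence in every dimension.
\item No entry of a minimal order exceeds $2n-3$ (Theorem \ref{bound}). Whenever $3\le m\le n-2$, there is a driftless system whose only minimal order is $(0,2n-3,\dots,2n-3)$ (Theorem \ref{sharp}).
\item For polynomial systems with a variable number of inputs, the decision problem is NP-hard already for $n=2m$ and for $n=2m-1$ (Theorem \ref{hard}).
\end{itemize}
Our starting point is L\'evine's criterion. The existence of a bound, and hence of some finite test, goes back to \cite{ST,Fr,FF}, and we claim no priority for it. Theorem \ref{bound} is in the spirit of those works. We prove it in full because its constant is the one that Theorem \ref{sharp} shows to be exact.

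Section \ref{background} fixes the notation and recalls the criterion. Section \ref{sec3} presents the three-input results with examples. Section \ref{secm} deals with an arbitrary number of inputs and does not rely on Section \ref{sec3}. After the conclusions, an appendix proves Theorem \ref{three}.

\section{Mathematical Background}
\label{background}

Consider the system
\begin{equation}\label{affine}
\dot x=f(x)+\sum_{i=1}^m u_i g_i(x)
\end{equation}
on a smooth manifold $X$ of dimension $n$, where $2\le m<n$, the vector fields are smooth, and $g_1,\dots,g_m$ are pointwise independent. It is \emph{driftless} if $f=0$. Braces around vector fields denote their span, and $G=\{g_1,\dots,g_m\}$. A driftless system is \emph{bracket generating} if the $g_i$ and their iterated Lie brackets span $TX$.

Let $J=X\times\R^m_\infty$ have coordinates $x$ and $u_i^{(s)}$, $s\ge0$. For $\bj=(j_1,\dots,j_m)\in\N^m$, the \emph{pure prolongation of order $\bj$} has the states $x$ and $u_i^{(s)}$, $s<j_i$, and the inputs $u_i^{(j_i)}$.

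\begin{definition}
The order $\bj$ is \emph{linearizing} at $p\in J$ if the pure prolongation of order $\bj$ is static feedback linearizable near the projection of $p$. It is \emph{minimal} if, in addition, no other order that is linearizing at $p$ is componentwise at most $\bj$. The system is \emph{flat by pure prolongation}, or \emph{P$^2$-flat}, at $p$ if some order is linearizing at $p$.
\end{definition}

We work in a small product neighborhood of $p$. A \emph{vertical} field is a vector field on $X$ that depends smoothly on finitely many $u_i^{(s)}$. In the bracket of two vertical fields these variables are parameters. We write $\partial_{i,s}=\partial/\partial u_i^{(s)}$. A vertical distribution of constant rank is independent of $u_i^{(s)}$ if and only if $\partial_{i,s}$ preserves its sections, as one sees by writing it as a graph over a coordinate subspace.

With $C=f+\sum_i u_ig_i+\sum_{i,s}u_i^{(s+1)}\partial_{i,s}$, put, for vertical $\xi$,
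\[
\nabla\xi=[C,\xi]=\Big[f+\sum_i u_ig_i,\xi\Big]+\sum_{i,s}u_i^{(s+1)}\partial_{i,s}\xi .
\]
The field $\nabla^lg_i$ involves only input derivatives of order less than $l$, and
\begin{equation}\label{comm}
\partial_{i,s+1}\nabla\xi-\nabla\partial_{i,s+1}\xi=\partial_{i,s}\xi\qquad(s\ge0).
\end{equation}
Given $\bj$, define
\[
\Delta_k=\{\nabla^lg_i\mid 1\le i\le m,\ l\ge0,\ l+j_i\le k\},\qquad \Delta_{-1}=0 .
\]
The following is L\'evine's criterion \cite[Theorem 4.1]{Le}. Our indexing differs from his, so we include its short derivation from \cite{JR,HSM}.

\begin{lem}\label{crit}
The order $\bj$ is linearizing at $p$ if and only if, near $p$:
\begin{itemize}
\item[(A)] every $\Delta_k$ is involutive and has constant rank;
\item[(B)] every $\Delta_k$ is independent of $u_i^{(s)}$ for all $i$ and all $s\ge j_i-k-1$;
\item[(C)] $\Delta_k=TX$ for some $k$.
\end{itemize}
\end{lem}

\begin{proof}
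Let $F$ and $B_1,\dots,B_m$ be the drift and the input fields of the prolonged system. Put $D_0=\{B_1,\dots,B_m\}$ and $D_{k+1}=D_k+[F,D_k]$. By \cite{JR,HSM}, the order $\bj$ is linearizing if and only if the $D_k$ are involutive, have constant rank, and eventually fill the tangent bundle.

Since $[C,\partial_{i,s+1}]=-\partial_{i,s}$ and $[C,\partial_{i,0}]=-g_i$, the fields $\ad_C^lB_i$ with $l\le k$ span
\[
\widetilde D_k=\Delta_k\oplus\Gamma_k,\qquad \Gamma_k=\{\partial_{i,s}\mid \max(0,j_i-k-1)\le s<j_i\}.
\]
We have $\widetilde D_0=D_0$. For a section $\xi$ of $D_k$, we have $[C,\xi]=[F,\xi]+\sum_i u_i^{(j_i)}[B_i,\xi]$. Hence, if $\widetilde D_k=D_k$ is involutive of constant rank, then $\widetilde D_{k+1}=D_{k+1}$. Moreover, $\widetilde D_k$ is involutive exactly when $\Delta_k$ is involutive and preserved by the generators of $\Gamma_k$.

By induction, either side of the asserted equivalence gives $\widetilde D_k=D_k$ for all $k$. This equality makes $\Delta_k$ independent of $u_i^{(s)}$ for $s\ge j_i$, and the equivalence follows.
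\end{proof}

When these conditions hold, flat outputs are obtained in the usual way from first integrals of the distributions $\Delta_k\oplus\Gamma_k$. Adding the same integer to all the $j_i$ only shifts $k$ in (A)--(C). A minimal order therefore has a zero entry, as was observed in \cite{ST}.

\begin{lem}\label{inv}
If $\Delta_k$ has constant rank and $\Delta_{k+1}=\Delta_k$, then $\Delta_k$ is preserved by $\nabla$ and is independent of all the $u_i^{(s)}$.
\end{lem}

\begin{proof}
The first assertion follows from $\nabla\Delta_k\subset\Delta_{k+1}$. The operator $\partial_{i,s}$ preserves $\Delta_k$ for large $s$, and hence for all $s$ by \eqref{comm} and descending induction.
\end{proof}

\begin{definition}
A point $p\in J$ is \emph{regular} if no $u_i$ vanishes at $p$ and every subfamily of the fields $\nabla^lg_i$, $1\le i\le m$, $0\le l\le 3n$, has constant rank near $p$.
\end{definition}

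There are finitely many such subfamilies, so the regular points form an open dense subset of $J$.

\section{Pure prolongations of driftless systems with 3 inputs}
\label{sec3}

In this section the system
\begin{equation}\label{sys3}
\dot x=u_1g_1(x)+u_2g_2(x)+u_3g_3(x)
\end{equation}
is bracket generating and $p$ is a regular point.

\subsection{Systems with 3 inputs and any number of states}

Put $v=v^{(0)}=u_2/u_3$ and $v^{(s+1)}=u_3^{-1}C(v^{(s)})$. These functions are independent and can be treated as parameters. Define
\[
w_1=g_1,\qquad w_{k+1}=[g_3+vg_2,w_k]+\sum_{s\ge0}v^{(s+1)}\frac{\partial w_k}{\partial v^{(s)}},
\]
and set $W_0=0$ and $W_k=\{w_1,\dots,w_k\}$. We say that a distribution \emph{lives on $X$} if it is independent of all the parameters.

\begin{definition}\label{admd}
An integer $d$ with $0\le d\le n$ is \emph{admissible} if, near $p$:
\begin{itemize}
\item[(i)] $W_1,\dots,W_d$ are involutive, and $W_d$ has rank $d$ and lives on $X$;
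\item[(ii)] for the sequence
\[
F_0=W_{d+1}+\{g_2\},\qquad F_{k+1}=F_k+[g_3,F_k],
\]
there is $r\ge0$ such that $F_0,\dots,F_{r-1}$ are involutive and live on $X$, and $F_r+\{g_3\}=TX$.
\end{itemize}
\end{definition}

For admissible $d$, let $r(d)$ be the least such $r$. For $k\le d$, let $\sigma_k\ge0$ be the least integer such that $W_k$ is independent of $v^{(s)}$ for all $s\ge\sigma_k$, and put
\[
a(d)=\max_{0\le k\le d}(k+\sigma_k).
\]

\begin{thm}\label{three}
Let \eqref{sys3} be bracket generating, with $n\ge4$, and let $p$ be regular.
\begin{enumerate}
\item The system is P$^2$-flat at $p$ if and only if, after a permutation of the inputs, some $d\in\{0,\dots,n\}$ is admissible.
\item For every admissible $d$, the order $\big(0,\,a(d),\,a(d)+r(d)\big)$ is linearizing at $p$. Every minimal order has this form after a permutation of the inputs.
\item For admissible $d$, we have $d\le a(d)\le\max(d,2d-3)$, with $a(d)=d$ if $W_{d+1}\ne W_d$. Moreover, $r(d)\le n-\rk(F_0+\{g_3\})$.
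\item Condition (i) implies $\rk(F_0+\{g_3\})\ge\min(n,d+2)$. In particular, for $d\ge n-2$ it implies (ii) with $r=0$.
\end{enumerate}
\end{thm}

The proof is given in the appendix.

\medskip
\noindent{\bf Remark:} Each $w_k$ is a polynomial in the $v^{(s)}$ whose coefficients are combinations of iterated brackets of $g_1,g_2,g_3$. The test therefore consists of finitely many rank computations with such brackets. If $F_0$ lives on $X$, so do all the $F_k$.

\subsection{Systems with 3 inputs and 5 or 6 states}

For $d=0$ we have $F_0=\{g_1,g_2\}$. For $d=1$, if $F_0$ lives on $X$, then $F_0=\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}$. These are the two distributions from which \cite{LF} starts. The remaining values of $d$, and the remaining values of $r$, give the missing cases.

\begin{cor}\label{lists}
Under the hypotheses of Theorem \ref{three}, a system with five or six states is P$^2$-flat at $p$ if and only if, after a permutation of the inputs, one of the following orders is linearizing at $p$:
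\[
\begin{array}{ll}
n=5:&(0,0,1),\ (0,0,2),\ (0,1,2),\ (0,2,3),\ \text{or } (0,a,a)\text{ with }2\le a\le7;\\[3pt]
n=6:&(0,0,2),\ (0,0,3),\ (0,1,2),\ (0,1,3),\ (0,2,3),\ (0,2,4),\ (0,3,4),\\
&\text{or }(0,a,a)\text{ with }3\le a\le9.
\end{array}
\]
\end{cor}

\begin{proof}
Let $d$ give a minimal order. If $d\ge n-2$, this order is $(0,a,a)$ with $n-2\le a\le2n-3$.

Otherwise $d\le3$, so $a(d)=d$. The rank $\rho$ of $F_0+\{g_3\}$ is $d+2$ or $d+3$. We have $r(d)\le n-\rho$, and $r(d)=0$ only if $\rho=n$. For $d=0$ we have $\rho=3$ and $\rk(F_1+\{g_3\})\le5$, so $r(0)\ge2$ when $n=6$. For $d=1$, the value $\rho=3$ would force $F_0=\{g_1,g_2\}$, since $G$ is not involutive. Then $d=0$ would give a smaller order. Hence $\rho=4$ for $d=1$. Listing the remaining possibilities gives the result.
\end{proof}

We do not claim that every order in these lists is minimal for some system.

\subsection{Examples}

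We write $\partial_q=\partial/\partial x_q$. In all three examples $g_1=\partial_1$.

\medskip
\noindent{\bf Five states, with an involutive pair.} Let $g_2=\partial_2$ and $g_3=x_2\partial_3+x_3\partial_4+\partial_5$. For $d=0$ we find $F_k=\{\partial_1,\dots,\partial_{k+2}\}$ for $k\le2$, so $(0,0,2)$ is linearizing. But $G+[G,G]$ has rank $4$, whereas \cite[Theorem 4(1)]{LF} requires rank $5$.

\medskip
\noindent{\bf Six states, with an involutive pair.} Let $g_2=\partial_2$ and $g_3=x_1\partial_3+x_2\partial_4+x_1x_2\partial_5+\partial_6$. Then $w_2=-\partial_3-x_2\partial_5$ and $w_3=-v\partial_5$. The value $d=2$ is admissible, with
\[
F_0=\{\partial_1,\partial_2,\partial_3,\partial_5\},\qquad F_1=F_0+\{\partial_4\}.
\]
Thus $(0,2,3)$ is linearizing. A flat output is $y=(x_6,\,x_4,\,x_5-x_2x_3)$, since
\[
x_2=\dot y_2/\dot y_1,\qquad x_3=-\dot y_3/\dot x_2,\qquad x_1=\dot x_3/\dot y_1 .
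\]
The distribution $\{g_1,g_2,[g_3,g_1],[g_3,g_2]\}$ does not contain $[g_2,[g_3,g_1]]=-\partial_5$. It is therefore not involutive, whereas \cite[Theorem 3(1)]{LF} requires it to be.

\medskip
\noindent{\bf Six states, with no involutive pair.} Let $g_2=\partial_2+x_1\partial_4$ and $g_3=\partial_3+x_1\partial_5+x_2\partial_6$. This is the free two-step nilpotent system. Here $w_2=-\partial_5-v\partial_4$ and $w_3=-v^{(1)}\partial_4$. Although $W_2$ depends on $v$, the distribution $W_3=W_4=\{\partial_1,\partial_4,\partial_5\}$ lives on $X$. The value $d=3$ is admissible, with $F_0=W_3+\{\partial_2\}$ and $F_1=F_0+\{\partial_6\}$, so $(0,3,4)$ is linearizing. For every numbering of the inputs, $\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}$ has rank $4$, whereas \cite[Theorem 3(2)]{LF} requires rank $3$.

\medskip
Theorem \ref{sharp} below provides a five-state system with no involutive pair whose only minimal order is $(0,7,7)$. The necessity assertion of \cite[Theorem 4(2)]{LF} thus fails as well.

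\section{Generalization to Driftless Systems with $m$ Inputs and $n$ States}
\label{secm}

\subsection{A bound on the minimal orders}

The first result allows a drift and needs no regularity assumption.

\begin{thm}\label{bound}
For system \eqref{affine}, every minimal order $\bj$ at any point $p$ satisfies $\min_i j_i=0$ and $\max_i j_i\le2n-3$.
\end{thm}

\begin{proof}
We already know that $\min_i j_i=0$. Split the set of $k\ge0$ with $\Delta_k\ne\Delta_{k-1}$ into maximal intervals of integers $[\alpha_q,\beta_q]$, $q=1,\dots,Q$, in increasing order. Then $\alpha_1=0$, and the lengths $\ell_q=\beta_q-\alpha_q+1$ have a sum $L\le n$. Put $\alpha_{Q+1}=\infty$, $E_0=0$ and $E_q=\Delta_{\beta_q}$. By Lemma \ref{inv}, each $E_q$ is preserved by $\nabla$ and is independent of all the $u_i^{(s)}$.

If $j_i<\alpha_h$, all the fields $\nabla^lg_i$ lie in $E_{h-1}$. For $\alpha_h\le k\le\beta_h$ we therefore have
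\begin{equation}\label{block}
\Delta_k=E_{h-1}+\{\nabla^lg_i\mid j_i\ge\alpha_h,\ l+j_i\le k\}.
\end{equation}
Hence $\Delta_k$ is independent of all input derivatives of order at least $k-\alpha_h$. Taking $k=\alpha_h$ also shows that some $j_i$ equals $\alpha_h$. Set
\[
c_q=\max(\ell_q,2\ell_q-3),\qquad T_q=\max_{1\le h\le q}(\alpha_h+c_h).
\]

\emph{Claim: $\min(\alpha_{q+1},\max_i j_i)\le T_q$ for $q=1,\dots,Q$.}

Suppose that this fails for some $q$, and put $t=T_q$. Since $\beta_q<t<\alpha_{q+1}$, we have $\Delta_t=E_q$. Define $\bj'$ by subtracting one from every $j_i$ that exceeds $t$. There is at least one such entry. The distributions associated with $\bj'$ are
\[
\Delta'_k=\Delta_k\quad(k<t),\qquad \Delta'_k=\Delta_{k+1}\quad(k\ge t).
\]
Indeed, the modified inputs contribute nothing for $k<t$. For $k\ge t$ they contribute the same fields to $\Delta'_k$ and $\Delta_{k+1}$, while the other inputs contribute exactly $E_q$ to both. So $\bj'$ satisfies (A) and (C).

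For $k\ge t$, condition (B) for $\Delta'_k$ is the same as (B) for $\Delta_{k+1}$. For a modified input the two ranges of $s$ coincide, and for any other input both ranges contain all $s\ge0$.

For $k<t$ only the modified inputs need attention, and they satisfy $j'_i\ge t$. There is nothing to prove if $\Delta_k$ is one of the $E_h$. Otherwise $\alpha_h\le k\le\alpha_h+\ell_h-2$ for some $h\le q$, and
\[
j_i'-k-1\ \ge\ \alpha_h+2\ell_h-4-k\ \ge\ k-\alpha_h .
\]
Now (B) follows from \eqref{block}. Thus $\bj'$ is linearizing at $p$, which contradicts minimality and proves the claim.

For $q<Q$ we have $\alpha_{q+1}\le\max_i j_i$. The claim then gives $\alpha_{q+1}\le T_q$, and so $T_{q+1}\le T_q+c_{q+1}$. For $q=Q$ it gives $\max_i j_i\le T_Q$. Since $T_1=c_1$ and $n\ge3$,
\[
\max_i j_i\le\sum_q c_q=2L-\sum_q\min(\ell_q,3)\le\max(L,2L-3)\le2n-3.\qedhere
\]
\end{proof}

\subsection{Necessary and sufficient conditions}

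From now on $f=0$. In this subsection the system is bracket generating and $p$ is regular. We use the standard device of rescaling time by $u_m$. For $i<m$, put $v_i=v_i^{(0)}=u_i/u_m$ and $v_i^{(s+1)}=u_m^{-1}C(v_i^{(s)})$. By induction,
\begin{equation}\label{triang}
v_i^{(s)}=u_m^{-s-1}u_i^{(s)}+\phi_s\big(u_i,\dots,u_i^{(s-1)},u_m,\dots,u_m^{(s)}\big)
\end{equation}
for suitable functions $\phi_s$. So $x$, the $v_i^{(s)}$ and the $u_m^{(s)}$ are coordinates near $p$. On vertical fields that depend only on $x$ and the $v_i^{(s)}$, the operator $\delta=u_m^{-1}\nabla$ is
\[
\delta\xi=\Big[g_m+\sum_{i<m}v_ig_i,\ \xi\Big]+\sum_{i<m}\sum_{s\ge0}v_i^{(s+1)}\frac{\partial\xi}{\partial v_i^{(s)}} .
\]
For integers $\ba=(a_1,\dots,a_{m-1})$ with
\begin{equation}\label{range}
0=a_1\le a_2\le\dots\le a_{m-1}=:a\le2n-3,
\end{equation}
define
\[
H_k=\{\delta^lg_i\mid i<m,\ l\ge0,\ l+a_i\le k\}.
\]
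Modulo $g_i,\dots,\delta^{l-1}g_i$, we have $\nabla^lg_i\equiv u_m^l\delta^lg_i$. Replacing $\delta$ by $\nabla$ therefore leaves $H_k$ unchanged. In particular, $H_k$ and $H_k+\{g_m\}$ have constant rank near $p$ for $k\le3n$, which covers all the indices used below.

\begin{definition}
Let $b$ be the least integer in $[a,a+n-m]$ with $H_b+\{g_m\}=TX$. The tuple $\ba$ is \emph{admissible} if $b$ exists and if, for every $k<b$, the distribution $H_k$ is involutive and independent of $v_i^{(s)}$ for all $i<m$ and $s\ge a_i-k-1$.
\end{definition}

\begin{lem}\label{growth}
Let $a\le k<3n$, and suppose that $H_k$ is involutive and independent of all the $v_i^{(s)}$. Then $H_{k+1}=H_k+[g_m,H_k]$. If also $H_k+\{g_m\}\ne TX$, then $\rk(H_{k+1}+\{g_m\})>\rk(H_k+\{g_m\})$.
\end{lem}

\begin{proof}
Since $k\ge a$, we have $H_{k+1}=H_k+\delta H_k$ and $g_1,\dots,g_{m-1}\in H_k$. Applying $\delta$ to a frame that depends only on $x$ gives the formula. If the rank does not grow, then $H_k+\{g_m\}$ is involutive. It contains $G$, so it equals $TX$.
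\end{proof}

\begin{thm}\label{general}
A bracket generating driftless system with $2\le m<n$ is P$^2$-flat at a regular point $p$ if and only if, after a permutation of the inputs, some tuple \eqref{range} is admissible. For every admissible $\ba$, the order $(\ba,b)$ is linearizing at $p$. Every minimal order with nondecreasing entries has this form.
\end{thm}

\begin{proof}
For $\bj=(\ba,j_m)$ with $j_m\ge a$, we have
\[
\Delta_k=H_k\quad(k<j_m),\qquad \Delta_{j_m}=H_{j_m}+\{g_m\}.
\]
Fix $k<j_m$. By \eqref{triang}, for $i<m$ and any $\sigma$, independence of all the $u_i^{(s)}$ with $s\ge\sigma$ is equivalent to independence of all the $v_i^{(s)}$ with $s\ge\sigma$. Condition (B) for the inputs $i<m$ is therefore the independence condition in the definition of admissibility.

When this condition holds, $H_k$ depends only on $x$ and on the $v_i^{(s)}$ with $s\le a-k-2$. By \eqref{triang}, in the original coordinates it is then independent of $u_m^{(s)}$ for $s\ge a-k-1$. Thus (B) for the input $m$ holds automatically, whatever $j_m\ge a$ may be.

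If $\ba$ is admissible, these observations and Lemma \ref{crit} show that $(\ba,b)$ is linearizing.

Conversely, a P$^2$-flat system has a minimal order $\bj$, and we may number the inputs so that its entries are nondecreasing. By Theorem \ref{bound}, $\bj=(\ba,j_m)$, where $\ba$ satisfies \eqref{range} and $j_m\le2n-3$. The involutive distribution $\Delta_{j_m}$ contains $G$, so it equals $TX$. Let $b\in[a,j_m]$ be least with $H_b+\{g_m\}=TX$. Conditions (A) and (B) give the required properties of $H_k$ for $k<b$. Lemma \ref{growth} gives
\[
b-a\le n-\rk(H_a+\{g_m\})\le n-m .
\]
Hence $\ba$ is admissible, and $j_m=b$ by minimality.
\end{proof}

\begin{cor}\label{oneinput}
Under the hypotheses of Theorem \ref{general}, put $K_k=\{\ad_{g_m}^lg_i\mid i<m,\ l\le k\}$. The system can be linearized at $p$ by prolonging $u_m$ alone if and only if, for some $r$, the distributions $K_0,\dots,K_{r-1}$ are involutive and $K_r+\{g_m\}=TX$. The least such $r$ is at most $n-m$, and $(0,\dots,0,r)$ is then a minimal order.
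\end{cor}

\begin{proof}
Take $\ba=0$. By Lemma \ref{growth}, $H_k=K_k$ as long as the preceding distributions are involutive, and the rank of $K_k+\{g_m\}$ then increases until it reaches $n$. A minimal order below $(0,\dots,0,j_m)$ has the same shape, so Theorem \ref{general} applies.
\end{proof}

\noindent{\bf Remark:} At regular points, the sufficient conditions of \cite[Theorem 5]{LF} are the cases $(n,r)=(2m-1,1)$ and $(2m,2)$ of this corollary. For $m=2$, compare \cite{FFA}.

\subsection{The bound is attained}

\begin{thm}\label{sharp}
Let $3\le m\le n-2$ and $\one=(1,\dots,1)^{\mathsf T}\in\R^n$. For all $n\times n$ matrices $(A_2,\dots,A_m)$ in a nonempty Zariski open set, the driftless system
\[
\dot x=u_1\one+\sum_{i=2}^m u_iA_ix
\]
has generically independent input fields and satisfies the following. If $\bj$ is linearizing at some point, then $j_i-j_1\ge2n-3$ for all $i\ge2$. Conversely, every such $\bj$ is linearizing on an open dense set.
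\end{thm}

Together with Theorem \ref{bound}, this shows that the worst-case total number of integrators is exactly $(m-1)(2n-3)$ for these $m$ and $n$. The range includes $n=2m-1$ and $n=2m$ for all $m\ge3$.

\begin{proof}
Put $g_1=\one$ and $g_i=A_ix$ for $i\ge2$. We impose three conditions:
\begin{itemize}
\item[(P1)] $g_1,\dots,g_m$ are independent at some point;
\item[(P2)] $\det(\ad_{g_i}g_l,\dots,\ad_{g_i}^ng_l)\not\equiv0$ for all $i\ge2$ and $l\ne i$;
\item[(P3)] $\det(\one,A_l\one,\dots,A_l^{n-2}\one,A_i\one)\ne0$ for all distinct $i,l\ge2$.
\end{itemize}
Each instance is Zariski open in the matrices, so it suffices to satisfy the instances one at a time. For (P1) this is clear. Let $\Lambda=\operatorname{diag}(2,4,\dots,2^n)$. For (P3), take $A_l=\Lambda$ and $A_i=\Lambda^{n-1}$.

For (P2), take $A_i=\Lambda$. If $l=1$, the columns are $(-\Lambda)^k\one$. If $l\ge2$, let $A_l$ have ones in the positions $(q,q+1)$, with indices modulo $n$, and zeros elsewhere. At $x=\one$, the $k$th column then consists of the $k$th powers of the distinct nonzero numbers $2,4,\dots,2^{n-1},2-2^n$. In every case Vandermonde's formula gives a nonzero determinant.

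Put $\eta_k=\nabla^kg_1$ and $V_k=\{\eta_0,\dots,\eta_k\}$. We have
\[
\eta_{k+1}=\dot\eta_k-\Big(\sum_{i\ge2}u_iA_i\Big)\eta_k .
\]
The $\eta_k$ depend neither on $x$ nor on $u_1$ and its derivatives. In particular, they commute. By \eqref{comm},
\begin{equation}\label{top}
\partial_{i,k-1}\eta_k=-A_i\one\qquad(k\ge1,\ i\ge2).
\end{equation}
For $i\ge2$, the polynomial $\det(\eta_0,\dots,\eta_{n-2},A_i\one)$ is nonzero. To see this, choose $l\ge2$ with $l\ne i$, set $u_l=1$ and all other input variables to zero, and use (P3). It follows from \eqref{top} that, for $1\le k\le n-2$, the distribution $V_k$ depends on $u_i^{(k-1)}$ on every open set. Differentiating $\det(\eta_0,\dots,\eta_{n-1})$ with respect to $u_i^{(n-2)}$ also shows that $V_{n-1}=TX$ generically.

\emph{Sufficiency.} We may assume $j_1=0$ and $j_i\ge2n-3$ for $i\ge2$. For $k\le n-2$ we have $\Delta_k=V_k$, and $j_i-k-1\ge k$ for $i\ge2$. Also $\Delta_{n-1}\supset V_{n-1}$. Hence (A)--(C) hold wherever $\eta_0,\dots,\eta_{n-1}$ are independent.

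\emph{Necessity.} We may assume $\min_i j_i=0$. Conditions (A)--(C) hold on an open set, on which no nonzero polynomial vanishes identically. By (P2), an involutive distribution of rank less than $n$ cannot contain two of the $g_i$. Applied to $\Delta_0$, this shows that exactly one entry, say $j_h$, is zero. Then $\Delta_1\subset G+\{\nabla g_h\}$ has rank at most $m+1<n$. It too contains only one of the $g_i$, so $j_i\ge2$ for $i\ne h$.

Being involutive, $\Delta_1$ contains $\ad_{g_h}^k(\sum_l u_lg_l)$ for $k=1,\dots,n$. If $h\ge2$, the determinant of these fields is a nonzero polynomial, by (P2) at $u=(1,0,\dots,0)$. This is impossible, so $h=1$.

Now let $1\le k\le n-2$, and suppose that $j_i>k$ for all $i\ge2$. Then $\Delta_k=V_k$, which depends on each $u_i^{(k-1)}$ with $i\ge2$. Condition (B) forces $k-1<j_i-k-1$, that is, $j_i\ge2k+1>k+1$. Induction from $k=1$ to $k=n-2$ gives $j_i\ge2n-3$.
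\end{proof}

\subsection{Complexity for systems with $2m$ or $2m-1$ states}

For fixed $m$, Theorem \ref{general} requires examining at most $m!\,(2n-2)^{m-2}$ candidates, which is polynomial in $n$. When $m$ varies, no polynomial time test exists unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{hard}
Consider driftless systems whose input fields are generically independent and polynomial, given as lists of monomials with integer coefficients, with $m$ part of the data. Deciding whether such a system is P$^2$-flat at some point is NP-hard. This remains true under either restriction $n=2m$ or $n=2m-1$.
\end{thm}

\begin{proof}
Given a graph on the vertices $1,\dots,N$ and an integer $c$ with $2\le c<N$, deciding whether it has a clique of size $c$ is NP-complete \cite{Karp}. We first build a system with inputs $u_0,\dots,u_N$ and $\nu=N+1+c$ states.

Let $e_1,\dots,e_\nu$ be the standard basis and $P$ the matrix of a cyclic permutation of it. For $1\le i\le N$, let $\lambda_i(x)$ be the sum of the $x_l$ over the vertices $l<i$ that are not adjacent to $i$. Put
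\[
g_i=e_i+\lambda_i(x)e_\nu,\qquad g_0=Px+\sum_{l=1}^N\gamma(x_l),\qquad \gamma(t)=\sum_{q=1}^\nu t^{q+2}e_q .
\]
We establish four facts, in which $i$ and $l$ denote vertices.

\smallskip
(a) \emph{For $l<i$, the bracket $[g_l,g_i]$ is $0$ if $l$ and $i$ are adjacent, and is $e_\nu$ otherwise.} This is immediate. Since $e_\nu\notin\{g_1,\dots,g_N\}$, a subfamily of $g_1,\dots,g_N$ spans an involutive distribution exactly when it is indexed by a clique.

\smallskip
(b) \emph{The fields $\ad_{g_0}^kg_i$, $1\le k\le\nu$, are independent at $0$.} Since $g_0(0)=0$, their values there are $(-P)^ke_i$.

\smallskip
(c) \emph{The fields $\ad_{g_i}^kg_0$, $3\le k\le\nu+2$, are independent at $0$.} Write $\ad_{g_i}=R-M$, where $R$ differentiates each component along $g_i$ and $MV=\lambda_i(V)e_\nu$. These operators commute, $M^2=0$, and $R^2(Px)=0$. For $k\ge3$ it follows that
\[
\ad_{g_i}^kg_0=\gamma^{(k)}(x_i)-kM\gamma^{(k-1)}(x_i).
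\]
For $k=q+2$ the value at $0$ is $k!\,(e_q-\lambda_i(e_{q-1})e_\nu)$, with $e_0=0$. These vectors form a basis because $\lambda_i(e_{\nu-1})=0$.

\smallskip
(d) \emph{For every set $S$ of $c$ vertices, the fields $g_0,\dots,g_N$ and $[g_i,g_0]$, $i\in S$, are generically independent.} Use $g_1,\dots,g_N$ to clear the first $N$ components of $g_0$ and of
\[
[g_i,g_0]=\gamma'(x_i)+Pg_i-\lambda_i(g_0)e_\nu .
\]
Among the remaining components, only the last one changes. The change has degree at most $N+3<\nu+2$ for $g_0$, and at most $N+2<\nu+1$ for $[g_i,g_0]$. The polynomial $\lambda_i(g_0)$ also has degree at most $N+2$.

We are left with a square matrix whose rows are indexed by $q=N+1,\dots,\nu$. The leading forms of its entries are $\sum_l x_l^{q+2}$ in the column of $g_0$, and $(q+2)x_i^{q+1}$ in the column of $i\in S$. Each degree is the sum of a row term and a column term, so it suffices to show that the matrix of leading forms has a nonzero determinant. Choose a vertex $l\notin S$. The coefficient of $x_l^{\nu+2}$ in that determinant is
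\[
\pm\det\big((q+2)x_i^{q+1}\big)_{N<q<\nu,\ i\in S}\ne0 .
\]
This proves (d).

\smallskip
Suppose that $S$ is a clique of size $c$. Take $j_i=0$ for $i\in S$ and $j_i=1$ for the other inputs. Then $\Delta_0$ is involutive by (a). By (d), evaluated at $u=(1,0,\dots,0)$, we have $\Delta_1=TX$ generically. So the system is P$^2$-flat at generic points.

Conversely, let $\bj$ be minimal at some point, and let $S$ be the nonempty set of indices $i\in\{0,\dots,N\}$ with $j_i=0$. For $i\in S$, the involutive distribution $\Delta_1$ contains $\ad_{g_i}^k(\sum_{l=0}^N u_lg_l)$ for all $k\ge1$. By (b) or (c), these fields generically span $TX$. Hence
\[
\nu=\rk\Delta_1\le N+1+|S|,
\]
so $|S|\ge c\ge2$. Since $\Delta_0$ is involutive of rank less than $\nu$, fact (b) gives $0\notin S$. By (a), $S$ is a clique.

To adjust the dimensions, take the product of this system with the chained system
\[
\dot z_1=\tilde u_1,\qquad \dot z_q=z_{q-1}\tilde u_2\quad(2\le q<\mu),\qquad \dot z_\mu=\tilde u_2,
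\]
which is P$^2$-flat by Corollary \ref{oneinput}. The distributions $\Delta_k$ of a product are the direct sums of those of its factors, which depend on separate variables. Thus (A)--(C) hold for the product exactly when they hold for both factors. The product has $m=N+3$ inputs. The choices $\mu=N+5-c$ and $\mu=N+4-c$ give $n=2m$ and $n=2m-1$, respectively. The whole construction takes polynomial time.
\end{proof}

\section{Conclusions}

At regular points, flatness by pure prolongation of a bracket generating driftless system is decided by Theorem \ref{general} in every dimension, and by the explicit test of Theorem \ref{three} when there are three inputs. The systems with $2m$ or $2m-1$ states, $m\ge3$, already show the difficulty of the general problem. They can require $2n-3$ integrators on all inputs but one, and their decision problem is NP-hard for polynomial data when $m$ varies.

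We have not addressed explicit conditions at nonregular points, nor which of the orders in Corollary \ref{lists} occur as minimal orders beyond the cases shown above.

\section{Appendix: Proof of Theorem \ref{three}}

\begin{proof}
We apply Theorem \ref{general} with $m=3$, $v_2=v$ and $\ba=(0,a)$.

\medskip
\noindent\emph{Step 1: the sequence $W_k$.} Put $\widetilde W_k=\{g_1,\delta g_1,\dots,\delta^{k-1}g_1\}$. By regularity, these distributions have constant rank in the range that we use. The rank increases by at most one at each step. Once two consecutive terms agree, the sequence is constant from there on. We have
\begin{equation}\label{HW}
H_k=\widetilde W_{k+1}\quad(k<a),\qquad H_a=\widetilde W_{a+1}+\{g_2\}.
\end{equation}
Moreover, $\widetilde W_1=W_1$ and $\delta w_l=w_{l+1}+v_1[g_1,w_l]$. Therefore, if $\widetilde W_k=W_k$ is involutive, then $\widetilde W_{k+1}=W_{k+1}$. The two sequences thus agree as long as the preceding terms of either one are involutive.

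\medskip
\noindent\emph{Step 2: the value of $a(d)$.} Assume (i). Since $\sigma_d=0$ and $\sigma_k\le k-1$ for $k\ge1$, we have
\[
d\le a(d)\le\max(d,2d-3)\le2n-3 .
\]
Suppose that $W_{d+1}\ne W_d$, so that $w_1,\dots,w_{d+1}$ are independent. For $1\le k\le d$, the map
\[
W_k\longrightarrow TX/W_k,\qquad \xi\longmapsto\delta\xi \bmod W_k,
\]
is linear over functions and has kernel $W_{k-1}$. Choose a frame of $W_k$ that depends only on $x$ and on the $v^{(s)}$ with $s<\sigma_k$. In this frame the map depends only on $x$ and on the $v^{(s)}$ with $s\le\sigma_k$, because the term $v_1[g_1,\xi]$ lies in $W_k$. The same is true of its kernel, so $\sigma_{k-1}\le\sigma_k+1$. Hence $\sigma_k\le d-k$ for all $k\le d$, and $a(d)=d$.

\medskip
\noindent\emph{Step 3: sufficiency.} Let $d$ be admissible and put $a=a(d)$. By Step 2, either $a=d$, or $\widetilde W_k=W_d$ for all $k\ge d$. In both cases \eqref{HW} gives
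\[
H_{k-1}=W_{\min(k,d)}\quad(1\le k\le a),\qquad H_a=F_0 .
\]
For $1\le k\le a$, the distribution $H_{k-1}$ is involutive and does not involve $v_1$ or its derivatives. It is also independent of $v^{(s)}$ for $s\ge a-k$. For $k\le d$ this holds because $a\ge k+\sigma_k$, and for $k>d$ because $W_d$ lives on $X$.

By (ii) and Lemma \ref{growth}, we have $H_{a+k}=F_k$ for $k\le r(d)$, and the ranks of $F_k+\{g_3\}$ increase strictly up to that index. Thus
\[
r(d)\le n-\rk(F_0+\{g_3\})\le n-3,
\]
and $(0,a)$ is admissible with $b=a+r(d)$. By Theorem \ref{general}, the order $(0,a,a+r(d))$ is linearizing. This also completes the proof of part 3.

\medskip
\noindent\emph{Step 4: necessity.} Let $(0,a,b)$ be a minimal order, with the inputs numbered so that $a\le b$. By Theorem \ref{general}, the tuple $(0,a)$ is admissible and $b$ is its associated integer. By Step 1, $W_1,\dots,W_a$ are involutive. The independence condition for $H_{a-1}$ says that $W_a$ lives on $X$; for $a=0$ this is trivial.

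Put $d=\rk W_a$. Either $d=a$, or the sequence is constant from the index $d$ on. In both cases $W_d=W_a$ and $W_{d+1}=W_{a+1}$. So (i) holds and $F_0=H_a$. By admissibility and Lemma \ref{growth}, condition (ii) holds with $r(d)=b-a$.

For $1\le k\le d$, the independence condition for $H_{k-1}=W_k$ gives $\sigma_k\le a-k$. Hence $a(d)\le a$. Step 3 shows that $(0,a(d),a(d)+b-a)$ is linearizing, and minimality forces $a(d)=a$. Parts 1 and 2 are proved.

\medskip
\noindent\emph{Step 5: the rank of $F_0+\{g_3\}$.} Assume (i). For $d=0$ this rank is $3$, so let $d\ge1$. Then $g_1\in W_d$. Suppose that $Z=F_0+\{g_3\}$ is different from $TX$ and has rank at most $d+1$.

The involutive distribution $W_d\ne TX$ cannot contain $G$. Since $W_d+G\subset Z$, it follows that $Z=W_d+\{g_i\}$ for $i=2$ or $i=3$. In particular, $Z$ lives on $X$. Let $\xi$ be a section of $W_d$ that depends only on $x$. Then $[g_3+vg_2,\xi]\in W_{d+1}\subset Z$ for all $v$ in an interval, so both $[g_2,\xi]$ and $[g_3,\xi]$ lie in $Z$. Thus $Z$ is involutive and contains $G$, which contradicts bracket generation. This proves part 4.
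\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} S. Battilotti and C. Califano, A constructive condition for dynamic feedback linearization, \emph{Systems Control Lett.} 52 (2004).

\bibitem{CLM} B. Charlet, J. L\'evine and R. Marino, Sufficient conditions for dynamic state feedback linearization, \emph{SIAM J. Control Optim.} 29 (1991), 38--57.

\bibitem{FLMR} M. Fliess, J. L\'evine, Ph. Martin and P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, \emph{Internat. J. Control} 61 (1995), 1327--1361.

\bibitem{FFA} E. Fossas, J. Franch and S. K. Agrawal, Linearization by prolongations of two-input driftless systems, \emph{Proc. 39th IEEE Conf. Decision and Control}, 2000.

\bibitem{Fr} J. Franch, \emph{Flatness, Tangent Systems and Flat Outputs}, Ph.D. thesis, Universitat Polit\`ecnica de Catalunya, 1999.

\bibitem{FF} J. Franch and E. Fossas, Linearization by prolongations: new bounds on the number of integrators, \emph{Eur. J. Control} 11 (2005), 171--179.

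\bibitem{HGS} G. Hartl, C. Gst\"ottner and M. Sch\"oberl, On the linearization of flat multi-input systems via prolongations, arXiv:2602.17562.

\bibitem{HSM} L. R. Hunt, R. Su and G. Meyer, Design for multi-input nonlinear systems, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 268--298.

\bibitem{JR} B. Jakubczyk and W. Respondek, On linearization of control systems, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.} 28 (1980), 517--522.

\bibitem{Karp} R. M. Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{Le} J. L\'evine, Differential flatness by pure prolongation: necessary and sufficient conditions, arXiv:2303.17761.

\bibitem{LF} J. L\'evine and J. Franch, On driftless systems with $m$ controls and $2m$ or $2m-1$ states that are flat by pure prolongation, arXiv:2511.06511.

\bibitem{MR94} Ph. Martin and P. Rouchon, Feedback linearization and driftless systems, \emph{Math. Control Signals Systems} 7 (1994), 235--254.

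\bibitem{MR95} Ph. Martin and P. Rouchon, Any (controllable) driftless system with $m$ inputs and $m+2$ states is flat, \emph{Proc. 34th IEEE Conf. Decision and Control}, 1995.

\bibitem{NRL} F. Nicolau, W. Respondek and S. Li, Dynamic feedback linearization of two-input control systems via successive one-fold prolongations, arXiv:2505.06677.

\bibitem{ST} W. M. Sluis and D. M. Tilbury, A bound on the number of integrators needed to linearize a control system, \emph{Systems Control Lett.} 29 (1996), 43--50.

\end{thebibliography}

\end{document}
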